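# Deciding Double Robustness from Finitely Many Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double robustness (DR) requires an estimating function to stay unbiased however wrong one of two nuisance functions is. An influence curve (IC) guarantees only that the first derivative of the bias vanishes. Ying (2024) proved that ICs are doubly robust when the contour sets of the parameterization are convex. That condition is global, and it is only sufficient.

We ask two questions. (1) When is convexity necessary, and can it be recognized locally? (2) When contour sets may be curved, how many derivatives of the bias decide DR? Both answers depend on an integer $d$, the *defect*, which counts unused model restrictions and redundant nuisance directions. If $d=0$, then DR, flatness of the contour sets, and the vanishing of three derivatives of the bias in each nuisance separately are equivalent. In analytic problems with any finite $d$, DR holds if and only if $d+3$ such derivatives vanish. The nuisances may be infinite-dimensional, and the order $d+3$ is optimal for every $d$.

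For saturated stratified models it follows that some estimator attains the product rate only if the IC is doubly robust. Geometrically, the third derivative of the bias measures the m-curvature of the contour sets. With three nuisances, no fixed order suffices.

## 1. Introduction

Doubly robust methods are standard in causal inference and missing data (van der Laan and Robins, 2003; Bang and Robins, 2005). They use two nuisance functions and remain consistent when either one is correct. They are usually found by deriving an IC and then observing that its bias vanishes globally, although the derivation promised only a vanishing first derivative.

Ying (2024) explained this observation geometrically. A contour set is the set of laws with given values of the target and of one nuisance. His main theorem states that, under variation independence, convexity of the contour sets makes every IC doubly robust. For curved contour sets he characterizes DR by orthogonality of the estimating function at one law to tangent spaces at all other laws of its contour sets. Both criteria compare laws that are far apart. This leaves two questions:

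1. When is convexity necessary, and can it be recognized locally?
2. When contour sets may be curved, how many derivatives of the bias decide DR?

The use of convexity goes back to Bickel et al. (1993), Amari and Kawanabe (1997) and Robins and Rotnitzky (2001). Other criteria for DR are also global. They require an affine expected moment (Chernozhukov et al., 2022), a product form of the bias (Rotnitzky, Smucler and Robins, 2021), or an exact population identity (Escanciano and Gazzei, 2026). Higher-order orthogonality has been developed as a way to reduce bias (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018; Bonhomme et al., 2026; Escanciano and Terschuur, 2026). In finite dimensions, Loutchko and Sakata (2026) relate exact orthogonality of a projected score to the Amari–Chentsov tensor. To our knowledge, none of these works gives an order of orthogonality at which DR is forced.

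The closest precedent is in projective geometry. By the Monge–Salmon–Cayley theorem, an analytic surface having a line with third-order contact at every point is ruled. Landsberg (1999) and Uljarević (2019) extend this to higher dimensions, where the general bound on the order of contact grows with the dimension. On a four-point sample space, our Theorem 1 is essentially the classical theorem.

We show that the two transversal families of contour sets remove the dependence on dimension. For defect zero, Theorem 1 turns Ying's implication into an equivalence and replaces its global hypothesis by a third-order local one. Theorem 2 characterizes DR for every finite defect, including cases where convexity fails. Theorem 3 shows that the order is optimal, and Theorem 4 draws a consequence for arbitrary estimators. In exchange, we assume that the model is a smooth manifold of bounded densities, and that it is analytic when the defect is positive.

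Section 2 sets up the problem. Sections 3 and 4 answer the two questions, Section 5 gives the geometric picture, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Background and Problem Setup

Let $X$ have a density with respect to a probability measure $\mu$, and write $\langle f,g\rangle=\int fg\,d\mu$. Let $\mathbb B_0$ be the functions in $L^\infty(\mu)$ with integral zero. Let $\mathcal P$ be the densities bounded away from zero and infinity, an open subset of $1+\mathbb B_0$.

The model $\mathcal M$ is a smooth embedded submanifold of $\mathcal P$ with complemented tangent spaces $T_p\mathcal M\subset\mathbb B_0$. Smooth means infinitely Fréchet differentiable. We represent a tangent vector by the velocity $v$ of a curve of densities, so that its score is $v/p$. The model is *nonparametric* if it is open in $\mathcal P$.

The target is $\theta:\mathcal M\to\mathbb R^k$, and the nuisances $\gamma_1,\gamma_2$ take values in Banach spaces. The contour sets are
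$$C_j(p)=\{q\in\mathcal M:\theta(q)=\theta(p),\ \gamma_j(q)=\gamma_j(p)\},\qquad j=1,2.$$
We assume throughout:

* **(A1)** Near each law, $(\theta,\gamma_1,\gamma_2)$ can be completed to a chart of $\mathcal M$ by a further, possibly trivial, coordinate $\eta$.
* **(A2)** The contour sets are connected.

These correspond to local variation independence and to Ying's $\theta$-connectedness. Let $N_p=\ker D\theta(p)$ be the nuisance tangent space, and let $T_j(p)=N_p\cap\ker D\gamma_j(p)$ be the tangent space of $C_j(p)$. By (A1),
$$N_p=T_1(p)+T_2(p).\tag{1}$$

**Definition 1 (Orthogonal estimating function).** This is a smooth map $p\mapsto\phi_p\in L^2(\mu)$ such that $\langle\phi_p,p\rangle=0$ and $\langle\phi_p,v\rangle=0$ for all $v\in N_p$.

An IC is a smooth, $\mathbb R^k$-valued, mean-zero $\phi_p$ with $\langle\phi_p,v\rangle=D\theta(p)[v]$ on $T_p\mathcal M$. Its components are orthogonal estimating functions. The bias at a true law $p$ and a working law $q$ is
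$$B(p,q)=\mathbb E_p[\phi_q(X)]=\langle\phi_q,p\rangle.$$

**Definition 2 (Double robustness).** $\phi$ is doubly robust if $B(p,q)=0$ whenever $q\in C_1(p)\cup C_2(p)$.

This is the usual definition when $\phi_q$ depends only on $(\theta,\gamma_1,\gamma_2)$ and these are variation independent. We need neither condition.

### 2.1 Examples

Starred parameters are evaluated at the working law $q$. In the examples, $\theta^*=\theta$.

**Example 1 (Treatment mean).** Let $X=(Y,A,L)$ with $Y,A$ binary. Put $\gamma_1=\mathbb E(Y\mid A=1,L)$, $\gamma_2=1/\mathbb P(A=1\mid L)$ and $\theta=\mathbb E\gamma_1(L)$. Let $\mathcal M$ be a small ball in $\mathcal P$ around a law with nonconstant $\gamma_1$. The IC $A\gamma_2(Y-\gamma_1)+\gamma_1-\theta$ has bias
$$B=\mathbb E_p[(\gamma_2^*/\gamma_2-1)(\gamma_1-\gamma_1^*)].$$

**Example 2 (Third central moment).** Let $X$ take four real values, with mean $\gamma_1$, variance $\gamma_2$ and third central moment $\theta$. Let $\mathcal M$ be an open box in these coordinates. The IC $(X-\gamma_1)^3-3\gamma_2(X-\gamma_1)-\theta$ has bias
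$$B=3(\gamma_1-\gamma_1^*)(\gamma_2-\gamma_2^*)+(\gamma_1-\gamma_1^*)^3.$$

**Example 3 (Partially linear model with a general link).** With $X$ as in Example 1, put $Q_a=\mathbb E(Y\mid A=a,L)$ and $\pi=\mathbb P(A=1\mid L)$. Assume $g(Q_1)-g(Q_0)=\theta$ for a smooth link with $g'>0$, and write $G(u)=g^{-1}\{g(u)+\theta\}$. Take $\gamma_1=Q_0$ and $\gamma_2=G'(Q_0)^{1/2}\pi/(1-\pi)$. For each bounded $w$ define
$$\phi^w=w(L)\big[A\{Y-G(\gamma_1)\}-\gamma_2G'(\gamma_1)^{1/2}(1-A)(Y-\gamma_1)\big].$$
With $h=\gamma_1-\gamma_1^*$, its bias is
$$B=\mathbb E_p\Big[w\pi\Big\{G(\gamma_1)-G(\gamma_1^*)-\frac{\gamma_2^*}{\gamma_2}\sqrt{G'(\gamma_1)G'(\gamma_1^*)}\,h\Big\}\Big].\tag{2}$$

**Example 4 (Three treatment levels).** Let $Y$ be binary and $A\in\{0,1,2\}$. Assume $\mathbb E(Y\mid A)=\theta A+\gamma_2$, and put $\gamma_1=\mathbb EA$. The function $(A-\gamma_1)(Y-\theta A-\gamma_2)$ has bias $(\gamma_1-\gamma_1^*)(\gamma_2-\gamma_2^*)$, so it is doubly robust. Yet $C_1(p)$ is not convex. If two of its laws differ both in $\gamma_2$ and in the law of $A$, then $\mathbb E(Y-\theta A\mid A)$ is nonconstant under their mixture.

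### 2.2 Separate orthogonality and the defect

**Definition 3 (Separate orthogonality).** $\phi$ has *order $m$* on a submanifold $C$ if $B(q_0,q_t)=o(t^m)$ for every smooth curve $q_t$ in $C$. It is *separately orthogonal of order $m$* if it has order $m$ on every contour set.

Thus, at each law, the first $m$ derivatives of the bias in one nuisance vanish while the other is held at the truth. Mixed derivatives are unrestricted. Order one is automatic.

The second derivative of the bias is the bilinear form
$$H^\phi_p(v,v')=-\langle D\phi_p[v],v'\rangle,\qquad v,v'\in N_p.$$
By Lemma 1 in the Appendix, it is symmetric, and $B(p,q_t)=\tfrac12t^2H_p^\phi(\dot q_0,\dot q_0)+O(t^3)$ along curves from $p$ with $\theta$ fixed.

We work with a family $\Phi$ of orthogonal estimating functions, for instance the components of one IC or of all ICs. A property holds for $\Phi$ if it holds for each member.

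**Definition 4 (Defect).** Let
$$V_p=\{f\in\mathbb B_0:\langle\phi_p,f\rangle=0\ \text{for all }\phi\in\Phi\},\qquad R_p=\{v\in N_p:H_p^\phi(v,\cdot)=0\ \text{for all }\phi\in\Phi\}.$$
Put $c(p)=\dim(V_p/N_p)$ and $r(p)=\max_j\dim D\gamma_j(p)[R_p]$. The *defect* of $\Phi$ is
$$d=\sup_p\{c(p)+r(p)\}.$$

For a single IC we have $V_p\cap T_p\mathcal M=N_p$ and $V_p+T_p\mathcal M=\mathbb B_0$. Hence $c$ is the codimension of the model, that is, the number of overidentifying restrictions. It is zero in a nonparametric model. In a semiparametric model it is zero once $\Phi$ is rich enough to cut out $N_p$. The number $r$ counts redundant nuisance directions, those that do not enter the second-order bias at all.

The bias formulas give $r=0$ in all four examples. Examples 1 and 2 are nonparametric, so $d=0$. In Example 3, with $\Phi=\{\phi^w\}$,
$$\langle\phi_p^w,f\rangle=\mathbb E_p[w\pi\{\dot Q_1-G'(Q_0)\dot Q_0\}],$$
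where dots denote derivatives in the direction $f$. This vanishes for all $w$ exactly when $f\in N_p$. So $d=0$ again, even when the model has infinite codimension. In Example 4, $d=c=1$.

### 2.3 Problem formulation

DR implies separate orthogonality of every order. Our two questions concern the converses:

1. When does DR imply convexity, and does a finite order imply both?
2. For a given defect, what is the smallest order that implies DR?

## 3. Answering Question One: Three Derivatives Are Enough

**Theorem 1.** *Suppose $\Phi$ has defect zero. The following are equivalent.*

* *(a) $\Phi$ is separately orthogonal of order three.*
* *(b) $\Phi$ is doubly robust.*
* *(c) Every orthogonal estimating function, in $\Phi$ or not, is doubly robust.*
* *(d) Every contour set is an open subset of a closed affine subspace.*

*If $\mathcal M$ is relatively closed in some convex set, they are also equivalent to:*

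* *(e) Every contour set is convex.*

The implication from (e) to (c) is the theorem of Ying (2024), and it holds for any defect. The new content is that the local condition (a) implies all the others. The closedness assumption covers convex models and models defined by continuous equality restrictions.

In a nonparametric model, the criterion can be read from the target without computing an IC.

**Corollary 1.** *Suppose $\mathcal M$ is nonparametric and its IC has $r\equiv0$. The IC is doubly robust if and only if*
$$D^2\theta(p)[v,v]=0\quad\text{and}\quad D^3\theta(p)[v,v,v]=0$$
*for all $p$ and all $v\in T_1(p)\cup T_2(p)$.*

Example 2 shows that order two is not enough. Example 3 shows the same in a regression model. Taylor expansion gives
$$G(u)-G(u-h)-\sqrt{G'(u)G'(u-h)}\,h=-\tfrac1{12}G'(u)\,\mathcal SG(u)\,h^3+O(h^4),$$
where $\mathcal SG=G'''/G'-\frac32(G''/G')^2$ is the Schwarzian derivative. By (2), order two holds for every link. Order three holds exactly when $\mathcal SG\equiv0$, that is, when $G$ is a Möbius map for every $\theta$. This is true for the identity, log and logit links. It is false for the probit link, where for $\theta\ne0$ the map $G$ fixes $0$ and $1$ but $G'$ tends to $0$ or $\infty$ there.

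Both parts of the assumption $d=0$ are needed for convexity to be necessary. Example 4 shows this for $c$. For $r$, take four freely varying expectations $x_0,\dots,x_3$, and put $\theta=x_0-x_1x_2$, $\gamma_1=x_1$ and $\gamma_2=(x_2,x_3-x_1^2)$. The IC has bias $(x_1-x_1^*)(x_2-x_2^*)$ and $(c,r)=(0,1)$, while $C_2(p)$ is curved.

## 4. Answering Question Two: Counting the Defect

With positive defect, convexity no longer characterizes DR. A finite order of orthogonality still does.

### 4.1 A sufficiency theorem

Call the problem *analytic* if $\mathcal M$, the charts in (A1) and the members of $\Phi$ are real analytic.

**Theorem 2.** *Suppose $\Phi$ has finite defect $d$. If $\Phi$ is separately orthogonal of order $d+3$, then it is separately orthogonal of every order. If moreover $d=0$ or the problem is analytic, then*
$$\Phi\text{ is doubly robust}\iff\Phi\text{ is separately orthogonal of order }d+3.$$

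For an IC without redundant nuisances in a model with $c$ restrictions, the order is $c+3$, whatever the dimension of the nuisances. In terms of rates, suppose the bias is $o(n^{-1/2})$ whenever one nuisance is correct and the other has error of order $n^{-1/(2d+6)}$. Then the bias is zero for one-sided errors of any size.

If the model and the estimating function are specified separately at each value of a covariate, the bias is an average of conditional biases. The theorem can then be applied to the conditional laws, with the defect of a single stratum.

### 4.2 A sharpness theorem

**Theorem 3.**

*(a) For all integers $c,r\ge0$ there is an analytic problem on $c+r+4$ sample points, with $(\theta,\gamma_1,\gamma_2)$ variation independent, and an IC with the following properties. It has $c(p)\equiv c$ and $r(p)\equiv r$, it is separately orthogonal of order $c+r+2$, and it is not doubly robust.*

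*(b) There is a smooth problem with an IC of defect one that is separately orthogonal of every order and is not doubly robust.*

Thus each restriction and each redundant direction costs exactly one derivative, and analyticity cannot be dropped for positive defect.

### 4.3 A necessity theorem for arbitrary estimators

When the IC is not doubly robust, another estimator might still attain the product rate. We rule this out for saturated stratified models, in a version of the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023).

Let $X$ take finitely many values, let $\mathcal M$ be nonparametric, and let $k=1$. Let $\phi$ be the IC and $d$ its defect, which is finite. Assume that the problem is analytic if $d\ge1$.

Fix $q\in\mathcal M$ and $\rho>0$. We observe $n$ independent copies of $(L,X)$, where $L$ is uniform on $[0,1]$ and $X$ has density $p_l\in\mathcal M$ given $L=l$. The map $l\mapsto p_l$ is measurable and satisfies, for all $l$,
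$$\theta(p_l)=\vartheta,\qquad\|p_l-q\|\le\rho,\qquad\|\gamma_j(p_l)-\gamma_j(q)\|\le\varepsilon_j\quad(j=1,2).\tag{3}$$
The common value $\vartheta$ is unknown, and $\gamma_j(q)$ plays the role of a pilot estimate. Let $\mathcal R_n$ be the minimax value of $\mathbb E|\hat\theta-\vartheta|$ over this class.

**Theorem 4.** *In the following bounds, $\rho$ is any sufficiently small radius, and the positive constants $K,\kappa$ do not depend on $n$ or on $\varepsilon_1,\varepsilon_2\in(0,1]$.*

*(a) If $\phi$ is doubly robust, then at every $q$,*
$$\mathcal R_n\le K(n^{-1/2}+\varepsilon_1\varepsilon_2).$$

*(b) Otherwise, at some $q$ and after possibly interchanging the nuisances,*
$$\mathcal R_n\ge\kappa\min(\varepsilon_1^{d+3},\varepsilon_2).$$

In case (b), take $\varepsilon_1=n^{-\alpha}$ and $\varepsilon_2=\varepsilon_1^{d+3}$ with $1/(2d+8)<\alpha<1/(2d+6)$. Then $\varepsilon_1\varepsilon_2=o(n^{-1/2})$, but $\sqrt n\,\mathcal R_n\to\infty$. For $d=0$, flat contour sets are therefore necessary for any estimator to attain the product rate at every $q$.

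Jin and Syrgkanis (2025) distinguish a product regime from a regime with an extra quadratic term, for linear functionals of generalized regressions. Theorem 4 limits how small the extra term can be for any parameterization in the present setting. The exponent $d+3$ is attained by the models of Theorem 3(a) with $c=0$.

## 5. Geometric Understanding by m-Curvature

In our representation, m-geodesics are straight lines of densities and m-parallel transport is the identity. The criterion of Ying (2024) then asks $\phi_p$ to annihilate $T_j(q)$ for every $q\in C_j(p)$. By Lemma 1, order $m$ asks it to annihilate only the first $m$ derivatives at $p$ of curves in $C_j(p)$. Divided by $p$, these derivatives are the higher-order scores used by Waterman and Lindsay (1996). Theorem 2 therefore replaces transport over whole contour sets by linear equations at each single law.

The m-curvature of a contour set is the acceleration of its curves modulo $T_j(p)$. It appears as the cubic term of the bias.

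**Proposition 1.** *Suppose $c\equiv0$ and $\Phi$ is separately orthogonal of order two. For a curve $q_t$ in $C_j(p)$ with $q_0=p$, we have $\ddot q_0\in N_p$ and, for each $\phi\in\Phi$,*
$$B(p,q_t)=-\tfrac16t^3H_p^\phi(\dot q_0,\ddot q_0)+O(t^4).$$

Order two makes $H_p^\phi$ vanish on $T_1\times T_1$ and on $T_2\times T_2$. These two spaces span $N_p$, so when $r=0$ each is its own orthogonal complement for the forms $H_p^\phi$. Every direction in which a contour set could bend is therefore visible in the cubic term. The defect bounds the number of directions that escape this test, and each of them can delay the bias by at most one order.

The argument needs two contour sets whose tangent spaces together span $N_p$. It has no counterpart for robustness against one wrong nuisance out of three.

**Proposition 2.** *For every $m\ge3$ there is an analytic nonparametric model with variation independent $(\theta,\gamma_1,\gamma_2,\gamma_3)$ and $R_p\equiv\{0\}$ whose IC behaves as follows. It is unbiased when only $\gamma_2$ or only $\gamma_3$ is wrong, and it has bias $-(\gamma_1^*-\gamma_1)^{m+1}$ when only $\gamma_1$ is wrong.*

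## 6. Discussion and Future Directions

An IC has one vanishing derivative by construction. With defect zero, two more in each nuisance force DR and flat contour sets. In analytic problems with defect $d$, the exact number needed in total is $d+3$.

Three problems remain. Theorem 2 says nothing when $d=\infty$, and Theorem 3 shows that any bound there must use further structure. Theorem 4 is proved only for saturated strata. With overidentified strata an estimator can choose among several ICs, and our argument does not apply. Finally, our results test a given parameterization. Corollary 1 reduces the search for a nonredundant doubly robust one, proposed by Ying (2024), to finding two transversal foliations of each level set of $\theta$ along which $D^2\theta$ and $D^3\theta$ vanish. It does not construct them.

## Appendix: Proofs

### Two lemmas

Let $C$ be a submanifold of $\mathcal M$ on which $\theta$ is constant. Let $x\mapsto p(x)$ parameterize $C$ locally by an open subset of a Banach space $E$, and put $\varphi(x)=\phi_{p(x)}$. For $\xi_1,\dots,\xi_{a+b}\in E$ define
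$$I_{b,a}=\big\langle D^b\varphi(x)[\xi_1,\dots,\xi_b],\ D^ap(x)[\xi_{b+1},\dots,\xi_{b+a}]\big\rangle.$$
We write $I_{b,a}\equiv0$ if it vanishes for all parameterizations, points and directions.

**Lemma 1.** *The following are equivalent: (i) $\phi$ has order $m$ on $C$; (ii) $I_{b,0}\equiv0$ for $b\le m$; (iii) $I_{0,a}\equiv0$ for $a\le m$. When they hold,*
$$I_{b,a}\equiv0\quad(a+b\le m),\qquad I_{b,a}=(-1)^aI_{m+1,0}\quad(a+b=m+1).\tag{4}$$

*Proof.* Applying (i) to the curves $p(x+t\xi)$ and polarizing gives (ii). Conversely, (ii) and Taylor's theorem give $B(p(x),p(x+h))=O(\|h\|^{m+1})$, hence (i).

Suppose all $I_{b,a}$ with $a+b=s-1$ vanish identically. Differentiating in one more direction gives $I_{b+1,a}+I_{b,a+1}=0$. Hence $I_{b,a}=(-1)^aI_{s,0}$ whenever $a+b=s$. Since $I_{0,0}\equiv0$, induction on $s$ proves both the equivalence of (ii) and (iii) and formula (4). ∎

Take $C$ to be a level set of $\theta$. Definition 1 gives (iii) with $m=1$. So $H_p^\phi=-I_{1,1}=I_{2,0}$ is symmetric and is the second derivative of the bias, as claimed in Section 2.2.

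**Lemma 2.** *Suppose $\Phi$ is separately orthogonal of order two. Put*
$$W_j(p)=\{f\in V_p:\langle D\phi_p[v],f\rangle=0\ \text{for all }v\in T_j(p),\ \phi\in\Phi\}.$$
*Then $T_j(p)\subset W_j(p)$ and $\dim\{W_j(p)/T_j(p)\}\le c(p)+r(p)$.*

*Proof.* Take $j=1$ and suppress $p$. By (4), every $H^\phi$ vanishes on $T_1\times T_1$ and on $T_2\times T_2$. In particular $T_1\subset W_1$.

Let $f\in W_1\cap N$. By (1), $f=f_1+f_2$ with $f_i\in T_i$. Since $f_2=f-f_1\in W_1$, we have $H^\phi(T_1,f_2)=0$. Since $f_2\in T_2$, we have $H^\phi(T_2,f_2)=0$. So $f_2\in R$ by (1), and $W_1\cap N\subset T_1+R$. Now
$$(T_1+R)/T_1\cong R/(R\cap T_1)\cong D\gamma_1[R]$$
has dimension at most $r$. Also $W_1/(W_1\cap N)$ embeds in $V/N$, which has dimension $c$. Adding the two bounds proves the lemma. ∎

### Proof of Theorem 1

Clearly (c) ⇒ (b) ⇒ (a). Under (d) or (e), any $p\in C_j(q)$ satisfies $p-q\in T_j(q)\subset N_q$. Then $B(p,q)=\langle\phi_q,p-q\rangle=0$, which is (c).

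*(a) ⇒ (d).* Parameterize a contour set $C$ of the $j$th family locally by $p(x)$, with $x$ in a ball. By (4), $I_{0,2}\equiv I_{1,2}\equiv0$ for every member of $\Phi$. Together with Lemma 2 and $d=0$, this gives
$$D^2p(x)[\xi,\xi']\in W_j(p(x))=T_j(p(x))\qquad\text{for all }\xi,\xi'.\tag{5}$$

Since $C$ is a submanifold with complemented tangent spaces, after shrinking the ball there is a smooth map $\chi$, defined on an open subset of $\mathcal P$, with $\chi(p(x))=x$. Along a segment $x_t=x_0+t\xi$ put $J_t=Dp(x_t)$ and $\Lambda_t=D\chi(p(x_t))$. The range of $J_t$ is the closed space $T_j(p(x_t))$, on which $J_t\Lambda_t$ is the identity. So (5) gives
$$\dot J_t=J_t\Gamma_t,\qquad\Gamma_t=\Lambda_t\dot J_t,$$
where $\Gamma_t$ is a continuous family of bounded operators on $E$.

Let $\ell$ be a bounded linear functional on $\mathbb B_0$ that annihilates $T_j(p(x_0))$. Then $y_t=\ell\circ J_t$ solves the linear equation $\dot y_t=y_t\Gamma_t$ with $y_0=0$, so $y_t\equiv0$. By the Hahn–Banach theorem, $T_j(p(x_t))\subset T_j(p(x_0))$. Reversing the segment gives equality.

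Thus $T_j$ is locally constant on $C$, and by (A2) it equals a fixed closed subspace $T$. Fix $p_0\in C$. The map $q\mapsto q-p_0$ from $C$ to $\mathbb B_0/T$ has zero derivative, so $C\subset p_0+T$. Each $Dp(x):E\to T$ is an isomorphism, so $C$ is open in $p_0+T$ by the inverse function theorem.

*(d) ⇒ (e).* Let $\mathcal M$ be relatively closed in a convex set $\mathcal D$. The set $\mathcal D\cap(p_0+T)$ is convex, hence connected. The contour set $C$ is open in it by (d). It is also closed in it, because $C$ is closed in $\mathcal M$. So the two sets coincide. ∎

### Proof of Proposition 1 and Corollary 1

Write $q_t=p(x_t)$ and $\xi=\dot x_0$. Then $\ddot q_0=D^2p[\xi,\xi]+Dp[\ddot x_0]$. The first term lies in $V_p=N_p$ by (4), and the second lies in $T_j(p)$. Taylor's theorem gives $B(p,q_t)=\frac16t^3I_{3,0}+O(t^4)$, with all directions equal to $\xi$. By (4), and because $H_p^\phi$ vanishes on $T_j\times T_j$,
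$$I_{3,0}=I_{1,2}=-H_p^\phi(\dot q_0,\ddot q_0).$$
This proves the proposition.

In a nonparametric model, $\langle\phi_p,f\rangle=D\theta(p)[f]$ for all $f\in\mathbb B_0$. So $H_p^\phi=-D^2\theta(p)$ on $N_p$, componentwise. Order two is therefore the first condition of the corollary. Given that condition, differentiate $D^2\theta(q_t)[\dot q_t,\dot q_t]=0$ along a curve in a contour set, with $v=\dot q_0$. This gives $D^3\theta(p)[v,v,v]=2H_p^\phi(v,\ddot q_0)$, and so
$$B(p,q_t)=-\tfrac1{12}t^3D^3\theta(p)[v,v,v]+O(t^4).$$
The two conditions together are thus equivalent to order three, and Theorem 1 applies. ∎

### Proof of Theorem 2

Suppose $\Phi$ is separately orthogonal of order $m\ge d+3$, and some $\phi\in\Phi$ fails to have order $m+1$ on a contour set of the $j$th family. By Lemma 1 and polarization, there are a point $x$ and a direction $\xi$ with
$$\kappa=\langle D^{m+1}\varphi(x)[\xi,\dots,\xi],p(x)\rangle\ne0.$$
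Put $f_a=D^ap(x)[\xi,\dots,\xi]$ and $\varphi_b=D^b\varphi(x)[\xi,\dots,\xi]$ for $2\le a,b\le m-1$. Formula (4) gives three facts at $p(x)$.

1. Each $f_a$ lies in $W_j$. Indeed $f_a\in\mathbb B_0$, and $I_{0,a}\equiv I_{1,a}\equiv0$ for every member of $\Phi$ because $a+1\le m$.
2. Each $\varphi_b$ annihilates $T_j$, since $I_{b,1}\equiv0$ for $b+1\le m$.
3. The pairing $\langle\varphi_b,f_a\rangle$ is zero for $a+b\le m$ and equals $(-1)^a\kappa$ for $a+b=m+1$.

By the third fact, the square matrix $(\langle\varphi_b,f_a\rangle)$ of size $m-2$ vanishes on one side of its antidiagonal and has nonzero antidiagonal entries. It is therefore invertible. By the second fact, $f_2,\dots,f_{m-1}$ are linearly independent modulo $T_j$. The first fact and Lemma 2 now give $m-2\le d$, a contradiction. Hence order $m$ implies order $m+1$, and by induction every order holds.

Suppose the problem is analytic, and fix $p$. The function $q\mapsto B(p,q)$ is analytic on $C_j(p)$, and it vanishes with all its derivatives at $q=p$. The set of points with this property is closed, and it is open by analyticity. By (A2) it is all of $C_j(p)$, which is DR. The case $d=0$ is Theorem 1. The converse implication is immediate. ∎

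### Proof of Theorem 3

*(a)* Put $m=c+r+2$. Let $\mu$ be uniform on $m+2$ points, and let $S_0,\dots,S_m$ be an orthonormal basis of $\mathbb B_0$. The parameters are $\theta\in\mathbb R$, $\gamma_1=u\in\mathbb R$, and a polynomial $\gamma_2=\beta$ of degree at most $r$. Define $x_0,\dots,x_m$ by
$$F(t)=\sum_{i=0}^mx_it^i=\theta+(t-u)\{t^m+\beta(t)-(t-u)^m\}.\tag{6}$$
Because $r\le m-2$, the right side has degree at most $m$, and $x_m=mu$.

Let $p=1+\sum_ix_iS_i$, so that $\mathbb E_pS_i=x_i$. Let $(\theta,u,\beta)$ range over an open cube about the origin, small enough that $p>0$. The parameters are recovered polynomially from $x$: first $u=x_m/m$, then $\theta=F(u)$, and then $\beta$ by dividing $F-\theta$ by $t-u$. So the model is an analytic submanifold of codimension $(m+1)-(r+3)=c$. The parameters are variation independent, and (A1) and (A2) hold.

Define
$$\phi(X;\theta,u,\beta)=\sum_{i=0}^mu^iS_i+\{u^m+\beta(u)\}(S_m/m-u)-\theta.$$
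At starred parameter values, its mean under $p$ is $F(u^*)-(u^*-u)\{(u^*)^m+\beta^*(u^*)\}-\theta^*$. By (6),
$$B(p,q)=\theta-\theta^*+(u^*-u)\{\beta(u^*)-\beta^*(u^*)\}-(u^*-u)^{m+1}.\tag{7}$$
At $p=q$ this vanishes, and its derivative in $p$ is $D\theta$. So $\phi$ is an IC, and $c(p)=c$.

Formula (7) gives $H_p^\phi(v,v)=-2\dot u\,\dot\beta(u)$. Hence $R_p=\{\dot u=0,\ \dot\beta(u)=0\}$, and $r(p)=r$. The bias is zero on $C_1(p)$ and equals $-(u^*-u)^{m+1}$ on $C_2(p)$. So $\phi$ is separately orthogonal of order $m$ and is not doubly robust.

*(b)* On five points write $p=1+\sum_{i=0}^3x_iS_i$. Let $\theta=x_0-x_1x_2$, $\gamma_1=x_1$ and $\gamma_2=x_2$ range over a small cube. Let $h$ and $\tilde h$ be small nonzero smooth functions with disjoint compact supports in the range of $x_1$. Impose $x_3=h(x_1)$, and put
$$\phi_p=S_0-x_2S_1-x_1S_2+x_1x_2-\theta+\tilde h(x_1)S_3.$$
Then
$$B(p,q)=\theta-\theta^*+(x_1-x_1^*)(x_2-x_2^*)+\tilde h(x_1^*)h(x_1).$$
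The last term vanishes when $q$ is near $p$. So $\phi$ is an IC with $(c,r)=(1,0)$, separately orthogonal of every order. That term does not vanish identically on pairs of laws in $C_2$, so DR fails. ∎

### Proof of Theorem 4

We use the $L^2(\mu)$ norm for functions on the sample space. Around $q$, take a chart $p(\vartheta,z_1,z_2,\eta)$ with $z_j=\gamma_j-\gamma_j(q)$ and $\eta(q)=0$, defined on a neighborhood of a compact box. Take $\rho$ small enough that the ball in (3) lies in the image of the box. The constant $K$ may change from line to line.

*(a)* Put $\psi_s=\phi_{p(s,0,0,0)}$. By DR, the smooth function $\langle\psi_\vartheta,p(\vartheta,z_1,z_2,\eta)\rangle$ vanishes when $z_1=0$ or $z_2=0$. It is therefore bounded by $K\|z_1\|\|z_2\|$ in absolute value. The marginal density $\bar p=\int p_l\,dl$ of $X$ thus satisfies
$$|\langle\psi_\vartheta,\bar p\rangle|\le K\varepsilon_1\varepsilon_2.\tag{8}$$

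Differentiating $\langle\psi_s,p(s,0,0,0)\rangle=0$ shows that $\partial_s\langle\psi_s,q\rangle=-1$ at $s=\theta(q)$. Choose a compact interval $I$ about $\theta(q)$, and then $\rho$, so that $\theta(p)\in I$ and $\partial_s\langle\psi_s,p\rangle\le-\frac12$ on $I$ whenever $\|p-q\|\le\rho$. This applies to $\bar p$.

Let $\hat p$ be the empirical density of $X$, and let $\hat\theta$ minimize $|\langle\psi_s,\hat p\rangle|$ over $s\in I$. Then
$$\tfrac12|\hat\theta-\vartheta|\le|\langle\psi_{\hat\theta}-\psi_\vartheta,\bar p\rangle|\le2|\langle\psi_\vartheta,\bar p\rangle|+K\|\hat p-\bar p\|.$$
Since $\mathbb E\|\hat p-\bar p\|\le Kn^{-1/2}$, part (a) follows.

In the models of Theorem 3(a) with $c=0$, formula (7) gives (8) with an added term $K\varepsilon_1^{d+3}$. The same estimator then shows that the exponent in (b) is attained.

*(b)* We separate convex hulls, in the spirit of Donoho and Liu (1991), and then mix over many cells, as in Robins and Ritov (1997). Put $\Delta=\min(\varepsilon_1^{d+3},\varepsilon_2)$.

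*Step 1: no function is nearly unbiased on the class.* By Theorem 2, order $d+3$ fails on some contour set, say of the second family. Let $a\le d+3$ be the first order that fails there. Lemma 1 gives a law $q$ and a curve $q_t$ in $C_2(q)$, with $q_0=q$, whose $a$th derivative satisfies $\langle\phi_q,q_0^{(a)}\rangle\ne0$.

Choose curves $q_t^i$ from $q$, with $\theta$ fixed, whose velocities form a basis of $N_q$. The vector $q$ and the space $N_q$ span the hyperplane annihilated by $\phi_q$. Hence $q$, the $\dot q_0^i$ and $q_0^{(a)}$ form a basis of all functions on the sample space.

For a small fixed $\lambda\in(0,1]$, put $\tau=\lambda\varepsilon_1$, $\sigma=\lambda\min(\varepsilon_1,\varepsilon_2)$ and
$$\Sigma=\{q_{b\tau}:b=0,\dots,a\}\cup\{q_\sigma^i\}_i.$$
If $\lambda$ is small enough, every law in $\Sigma$ is within $\rho/2$ of $q$ and satisfies (3) with $\vartheta=\theta(q)$. The vectors
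$$q,\qquad\frac{q_\sigma^i-q}{\sigma},\qquad\tau^{-a}\sum_{b=0}^a(-1)^{a-b}\binom abq_{b\tau}$$
are within $O(\lambda)$ of the basis just found. So they form a basis whose inverse matrix is bounded uniformly in $\varepsilon_1,\varepsilon_2$. Since $\min(\sigma,\tau^a)\ge\lambda^a\Delta$, there is $\kappa_1>0$ with
$$\max_{p\in\Sigma}|\langle f,p\rangle|\ge\kappa_1\Delta\|f\|\qquad\text{for all }f.\tag{9}$$

*Step 2: two convex hulls meet.* For $p\in\Sigma$, obtain $p^\delta$ by adding $\delta$ to the coordinate $\vartheta$, and let $\Sigma^\delta$ be the set of these laws. Then $\|p^\delta-p\|\le K\delta$. Take $\delta=\kappa_2\Delta$, with $\kappa_2$ so small that these laws are defined and $K\kappa_2<\min(\kappa_1,\rho/2)$. They satisfy (3) with $\vartheta=\theta(q)+\delta$.

Suppose the convex hulls of $\Sigma$ and $\Sigma^\delta$ were disjoint. Separate them strictly and absorb the threshold into the separating function. This gives $f\ne0$ with $\langle f,p\rangle<0<\langle f,p^\delta\rangle$ for all $p\in\Sigma$. Then
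$$|\langle f,p\rangle|\le\langle f,p^\delta-p\rangle\le K\delta\|f\|<\kappa_1\Delta\|f\|,$$
contradicting (9). So there are priors on $\Sigma$ and on $\Sigma^\delta$ with the same mean density.

*Step 3: the two priors cannot be distinguished.* Divide $[0,1]$ into $M$ equal cells. Let $p_l$ be constant on each cell, with values drawn independently from one of the two priors. Given $L_1,\dots,L_n$ in distinct cells, $X_1,\dots,X_n$ are independent with the common mean density under either prior. The two mixture laws of the sample are therefore within $n^2/M$ in total variation. Their targets differ by $\delta$, so $\mathcal R_n\ge\frac12\delta(1-n^2/M)$. Let $M\to\infty$. ∎

### Proof of Proposition 2

Start from the construction of Theorem 3(a) with $c=0$ and $r=m-2$, now on $2m$ points. Complete $S_0,\dots,S_m$ to an orthonormal basis of $\mathbb B_0$ by $U_2,\dots,U_{m-1}$, and add $\sum_iy_iU_i$ to the density. Put $\gamma_3=y$. With sums over $2\le i\le m-1$, take the target and estimating function
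$$\tilde\theta=\theta+\sum_iy_ix_i,\qquad\tilde\phi=\phi+\sum_i\{y_i(S_i-x_i)+x_i(U_i-y_i)\}.$$
Let $(\tilde\theta,u,\beta,y)$ range over a small cube. These $2m-1$ parameters are coordinates on an open subset of $\mathcal P$. By (7), the bias of $\tilde\phi$ is
$$\tilde\theta-\tilde\theta^*+(u^*-u)\{\beta(u^*)-\beta^*(u^*)\}-(u^*-u)^{m+1}-\sum_i(y_i-y_i^*)(x_i-x_i^*).$$
So $\tilde\phi$ is the IC. The coefficients $x_2,\dots,x_{m-1}$ depend only on $(u,\beta)$, which gives the stated biases.

The second derivative of the bias is $-2\dot u\dot\beta(u)-2\sum_i\dot y_i\dot x_i$. It is nondegenerate if the $2m-2$ linear forms $\dot u,\dot\beta(u),\dot y_i,\dot x_i$ have no common nonzero null vector in the $(2m-2)$-dimensional space $N_p$. Suppose they all vanish. Then $\dot x_m=m\dot u=0$ as well, so by (6) the polynomial $\dot\theta+(t-u)\dot\beta(t)$ has degree at most one. Thus $\dot\beta$ is constant, and $\dot\beta(u)=0$ gives $\dot\beta=0$. Hence $R_p=\{0\}$. ∎
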